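\documentclass[smallextended]{svjour3}
\smartqed
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Logical Omniscience and the Perfectly Transparent Equilibrium in Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Kripke semantics of the Perfectly Transparent Equilibrium, worlds are arranged in levels of logical omniscience, and the equilibrium exists exactly when every positive level contains a logically possible world. We ask how far up the logically possible worlds go in a typical game, and how often they go on forever. We answer both questions for a fixed number $p\ge2$ of players, each with $n\to\infty$ strategies, and independent payoffs drawn from a common continuous distribution.

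The equilibrium exists with probability asymptotic to $C_p/\log n$. The constant is explicit: it is $\zeta(p)/p^2$ times an infinite product along a backward orbit of the map $c\mapsto c(1-1/c)^p$, and $C_2\approx0.66$. The level at which the agents either find the equilibrium or run out of logically possible worlds is about $n^{p-1}/(p\log n)$. It satisfies a central limit theorem, which remains true conditionally on the existence of the equilibrium.

The proof follows the elimination through all of its levels. Existence is decided, up to an event of smaller order, by whether the number of surviving profiles per strategy lands close to $(1-1/p)\log n$.
\end{abstract}

\section{Introduction: eventual logical omniscience in a typical game}

Building on \citet{Hofstadter1983} and \citet{Dupuy2000}, \citet{Fourny2017} defined the Perfectly Transparent Equilibrium (PTE) for agents who are rational, and who predict one another correctly, in all possible worlds. It is computed by repeatedly deleting the strategy profiles that are not individually rational. In a game without ties, either one Pareto-optimal profile survives or none does.

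\citet{Fourny2018} gave this procedure a Kripke semantics in which logical omniscience comes in levels. A profile is logically possible at level $k$ if it survives $k$ rounds of deletion. The agents are then placed at a sufficiently high level, an assumption called eventual logical omniscience. The same paper conjectures that full logical omniscience cannot usefully be combined with epistemic omniscience and necessary rationality.

This leaves open how demanding the weaker assumption is. In a typical game, which level is sufficiently high? And when the agents get there, how likely is it that a logically possible world is left?

For Nashian solution concepts, such questions are studied on games with random payoffs. The probability of a pure Nash equilibrium tends to $1-1/e$ \citep{Goldberg1968,Dresher1970}. \citet{Pei2019} counted rationalizable strategies. \citet{Alon2021} showed that an $n\times n$ game is dominance solvable with probability $n^{-\Theta(n)}$, and studied the number of rounds. They point out the main obstacle to such analyses, namely that what survives a round is no longer distributed like the original game. For the PTE, the closest work is that of \citet{Sulser2021}, who computed the equilibrium on a large sample of random $3\times3$ games. The first round of deletion is governed by the maximin of a random matrix, whose limit laws are due to \citet{Chernoff1965}. We know of no asymptotic result on the later rounds.

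We consider a fixed number $p\ge2$ of players with $n$ strategies each and independent, identically distributed continuous payoffs. We prove that the PTE exists with probability asymptotic to $C_p/\log n$, for an explicit constant $C_p$. We also prove a central limit theorem for the level at which the deletion ends. With two players, this level is about $n/(2\log n)$, and an equilibrium is found there with probability about $0.66/\log n$. Thus even eventual logical omniscience is incompatible with the other two assumptions in most large games of this kind, although the exceptions become rare very slowly.

Section \ref{sec-background} recalls the PTE and its levels. Section \ref{sec-framework} sets up the probabilistic framework. Section \ref{sec-main} states and proves the theorems, and Section \ref{sec-conclusion} summarizes them.

\section{Background: the Perfectly Transparent Equilibrium and its levels}
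\label{sec-background}

\subsection{Preemption}

A game $\Gamma$ has players $1,\dots,p$, finite strategy sets $\Sigma_i$, and payoff functions $u_i$ on the set of profiles $\Sigma=\prod_i\Sigma_i$. It has no ties if every $u_i$ is injective.

\begin{definition}[Level-$k$ individual rationality, \citealp{Fourny2017}]
Let $\cS_0=\Sigma$. If $\cS_k$ is empty, so is $\cS_{k+1}$. Otherwise
$$\cS_{k+1}=\Big\{s\in\Sigma:\ u_i(s)\ge\max_r\ \min_{t\in\cS_k,\ t_i=r}u_i(t)\text{ for all }i\Big\},$$
where $r$ ranges over the strategies of $i$ that occur in $\cS_k$. A PTE is an element of $\cS=\bigcap_k\cS_k$.
\end{definition}

The sets $\cS_k$ decrease, and they stop changing once they have at most one element. Without ties, they do not stop earlier: if two strategies of some player occur in $\cS_k$, then that player's worst profile in $\cS_k$ is deleted.

\subsection{Levels of logical omniscience}

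The canonical Kripke structure of \citet{Fourny2018} has the worlds $(s,k)\in\Sigma\times\mathbb N$. Such a world is logically possible if $k\ge1$ and $s\in\cS_k$. For $k\ge2$ it then satisfies
$$\text{play}(s)\wedge\Box RAT\wedge\Box K(\overrightarrow\sigma)\wedge OMN^k,$$
that is, $s$ is played under necessary rationality, necessary knowledge of strategies and level-$k$ logical omniscience. This gives our results their interpretation. The proofs use only the sets $\cS_k$.

\begin{definition}[Critical level]
The critical level of logical omniscience of a game without ties is $\kappa=\min\{k:\cS_k=\cS\}$.
\end{definition}

\subsection{Random games}

\begin{definition}[Random game]
The game $\Gamma_{p,n}$ has $p$ players with $n$ strategies each. Its $pn^p$ payoffs are independent, with a common continuous distribution.
\end{definition}

Only the order of the payoffs matters. Equivalently, therefore, the players rank the profiles independently and uniformly at random.

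\section{Probabilistic framework}
\label{sec-framework}

\subsection{The general idea}

We begin with an informal picture, which is not used in the proofs. Suppose that about $D$ profiles per strategy survive at some level. A player finds her maximin by reading the survivors from worst to best until she has seen each of her strategies. This is a coupon collection \citep{Erdos1961}, and it takes about $n\log n$ of the $nD$ survivors. One round thus replaces $c=D/\log n$ with approximately $c(1-1/c)^p$.

This lasts until $c$ drops below $1$. About $n^{1-c}$ strategies of each player then have a single surviving profile, and a profile must do as well as all of these to stay. About $n^{1-p(1-c)}$ profiles do so. If this number is small, nothing survives. If it is large, the survivors are too sparse to withstand one more round. An equilibrium therefore requires $D$ to land within bounded distance of a value near $(1-1/p)\log n$. As $D$ moves in steps of order $\log n$, this has probability of order $1/\log n$.

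\subsection{Notation}

Throughout, $p\ge2$ is fixed, $n$ is large, and implied constants depend only on $p$. Logarithms are natural. We write
$$L=\log n,\quad M=n^{p-1},\quad \ell=\sum_{m=1}^{n-1}\frac1m\in[L,L+1],\quad R=(\log L)^2,\quad\delta=\frac1{4p}.$$
A probability is \emph{negligible} if it tends to zero faster than every power of $1/L$. The letters $e_1,e_2,\dots$ denote independent exponential variables of mean $1$.

\subsection{Boxes}

We take the payoffs uniform on $[0,1]$ and work with the \emph{losses} $v_i=1-u_i$.

\begin{definition}[Box, density, degree]
A box is a vector $a\in(0,1]^p$. Its set of profiles is $S(a)=\{s:v_i(s)\le a_i\text{ for all }i\}$. Its volume is $V=\prod_ia_i$, and its density is $D=MV$. The degree $d_r$ of a strategy $r$ of player $i$ is the number of $s\in S(a)$ with $s_i=r$.
\end{definition}

For $x\in[0,1]$, with $0^0=1$, we set
$$Z_i(x)=\sum_{r\in\Sigma_i}x^{d_r},\qquad z(x)=ne^{-D(1-x)},\qquad q=nDe^{-D},\qquad\mu(D)=\frac{nD}{q^p}.$$

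\begin{definition}[Regular box]
A box is regular if the following hold for every player $i$.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item Every degree satisfies $|d_r-D|\le L\sqrt D+L^2$, and $\big||S(a)|-nD\big|\le L\sqrt{nD}+L^2$.
\item If $L^7/n\le D\le(1-\delta)L$, the number of strategies of $i$ of degree one is within $qL^{-2}$ of $q$.
\item If $1\le D\le L^6$, then for all $x\in[0,1]$,
$$|Z_i(x)-z(x)|\le L^{-7}z(x)+e^{\sqrt L}\sqrt{z(x^2)}.$$
\end{enumerate}
\end{definition}

\subsection{Pivots}

We have $\cS_k=S(a^k)$, where $a^0=(1,\dots,1)$ and
$$a_i^{k+1}=\min_{r:\,d_r\ge1}\ \max_{s\in\cS_k,\ s_i=r}v_i(s).$$
If $\cS_k=\emptyset$ we set $a^{k+1}=a^k$. Let $D_k$ be the density of $a^k$ and let $x_{k,i}=a_i^{k+1}/a_i^k$. Then $D_0=M$ and $D_{k+1}=D_k\prod_ix_{k,i}$.

\begin{definition}[Pivot, blocked and free strategies]
For $k\ge1$, the level-$k$ pivot of player $i$ is the profile $s$ with $v_i(s)=a_i^k$. If it belongs to $\cS_k$, the strategy $s_i$ is blocked at level $k$. A strategy is free at level $k$ if it has positive degree in $a^k$ and is not blocked.
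\end{definition}

Let $\cF_k$ be the information obtained by revealing, for each $i$, the profiles with $v_i(s)\ge a_i^k$ and these losses. At level $k$, we call $v_i(s)/a_i^k$ a \emph{normalized loss}.

\subsection{The limiting map}

The map $F(c)=c(1-1/c)^p$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. For $c>1$,
$$F'(c)=\Big(1-\frac1c\Big)^{p-1}\Big(1+\frac{p-1}c\Big)\in(0,1).$$

\begin{definition}[Critical orbit]
Let $c_0=1-1/p$ and $c_l=F^{-1}(c_{l-1})$ for $l\ge1$. Let $\beta_l=\prod_{m=1}^lF'(c_m)$, with $\beta_0=1$, and let $\beta=\lim_l\beta_l$.
\end{definition}

We have $F(2)\le1/2\le c_0$ and $1\le c-F(c)\le p$. Also $F(c)=c-p+O(1/c)$ and $F'(c)=1-O(c^{-2})$. It follows that $\beta>0$ and, for $l\ge1$,
\begin{equation}\label{eq-orbit}
l+1\le c_l\le p(l+1),\qquad c_l-c_{l-1}=p+O(1/l),\qquad\beta_l=\beta+O(1/l).
\end{equation}

\section{The Perfectly Transparent Equilibrium of a random game}
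\label{sec-main}

\subsection{Theorems}

First, we determine how often every positive level contains a logically possible world.

\begin{theorem}\label{thm-existence}
Fix $p\ge2$. As $n\to\infty$,
$$\PP(\Gamma_{p,n}\text{ has a PTE})=\frac{C_p}{\log n}+O\Big(\frac{(\log\log n)^7}{(\log n)^2}\Big),\qquad C_p=\frac{\zeta(p)}{p^2}\prod_{l\ge1}\frac1{F'(c_l)},$$
where $\zeta(p)=\sum_{m\ge1}m^{-p}$.
\end{theorem}

For two players, $c_1=2$, $c_2=2+\sqrt3$, and
$$C_2=\frac{\pi^2}{24}\prod_{l\ge1}\frac1{1-c_l^{-2}}\approx0.66.$$

Next, we determine how much logical omniscience the agents need.

\begin{theorem}\label{thm-level}
Fix $p\ge2$, let $\kappa$ be the critical level of $\Gamma_{p,n}$, and let
$$k_n=\frac{n^{p-1}}{p\,(1+\frac12+\dots+\frac1{n-1})},\qquad s_n=\frac\pi p\sqrt{\frac{n^{p-1}}{6(\log n)^3}}.$$
As $n\to\infty$, $(\kappa-k_n)/s_n$ converges in distribution to a standard normal variable. The same holds conditionally on the existence of a PTE.
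\end{theorem}

Finally, the logically possible worlds typically disappear without first narrowing down to a few candidates.

\begin{corollary}\label{cor-kripke}
Fix $p\ge2$. With probability tending to one, the canonical Kripke structure of $\Gamma_{p,n}$ has a highest level containing logically possible worlds, this level is $(1+o(1))n^{p-1}/(p\log n)$, and it contains more than $\log n$ such worlds.
\end{corollary}

\subsection{Properties of a single level}

The box $a^k$ depends on the profiles it contains. We deal with this selection effect by controlling all boxes at once.

\begin{lemma}[Simultaneous regularity]\label{lem-regular}
The probability that some box is not regular is negligible.
\end{lemma}

\begin{proof}[Lemma \ref{lem-regular}]
For a fixed box and player, the $n$ degrees are independent and binomial with parameters $(M,V)$. For each property we enclose $a$ between neighbouring points $a^-\le a\le a^+$ of a grid.

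For (R1), take coordinates that are multiples of $n^{-p}$. The grid has $n^{O(1)}$ points, and $nD$ varies by at most $p$ between $a^-$ and $a^+$. By Bernstein's inequality, a binomial variable of mean $\lambda$ deviates from it by more than $(L\sqrt\lambda+L^2)/2$ with probability $e^{-\Omega(L^2)}$. A union bound and the monotonicity of $S(a)$ give (R1).

For (R2) and (R3), take coordinates that are powers of $e^{-\eta}$, where $\eta=L^{-14}$. The boxes concerned have all $a_i\ge n^{-p}$. So $L^{O(1)}$ grid points suffice, and $V^\pm=V(1+O(\eta))$.

The number of strategies of degree one in $a$ lies between the number with $d_r^-=d_r^+=1$ and the number with $d_r^-\le1\le d_r^+$. Both numbers are binomial, and their means lie between
$$nMV^-(1-V^+)^{M-1}\quad\text{and}\quad nMV^+(1-V^-)^{M-1}.$$
In the range of (R2), these means are $q(1+O(L^{-13}))$, and $q\ge L^7/2$. By Chernoff's bound, a relative deviation of $L^{-2}/2$ has probability $e^{-\Omega(L^3)}$. A union bound gives (R2).

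For (R3), put $x$ on a grid of mesh at most $\eta$ as well. For $D\le2L^6$,
$$\EE Z_i(x)=n(1-V(1-x))^M=z(x)\big(1+O(L^{12}/M)\big),$$
and $\operatorname{Var}Z_i(x)\le\EE Z_i(x^2)\le z(x^2)$. By Chebyshev's inequality, a deviation of $\frac12e^{\sqrt L}\sqrt{z(x^2)}$ from the mean has probability at most $4e^{-2\sqrt L}$. Take a union bound over the $L^{O(1)}$ grid points. Now $Z_i$ is decreasing in $a$ and increasing in $x$, while $z(x)$ and $z(x^2)$ vary by factors $1+O(L^{-8})$ between neighbouring grid points. This gives (R3). \qed
\end{proof}

\begin{lemma}[Unrevealed losses]\label{lem-markov}
The $\cF_k$ form a filtration, to which $a^k$, $\cS_k$ and the pivots are adapted. Given $\cF_k$, the unrevealed normalized losses are independent and uniform on $[0,1]$.
\end{lemma}

\begin{proof}[Lemma \ref{lem-markov}]
Let $N_i^k=|\{s:v_i(s)\ge a_i^k\}|$. For a fixed vector $m$, let $\mathcal G_m$ be generated by the lists of the $m_i$ worst profiles of each player $i$, with their losses for $i$. Given $\mathcal G_m$, the unlisted losses are independent and uniform below the last loss on the relevant list (below $1$ if the list is empty).

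We show by induction that $\{N^k=m\}\in\mathcal G_m$, and that on this event the lists determine $a^0,\dots,a^k$. This is clear for $k=0$. At level $k$, the set $\cS_k$ consists of the profiles that appear on no list, except possibly in last position. If it is not empty, the next pivot of $i$ is found by reading the ranking of $i$ from the worst profile, and stopping as soon as each strategy of $i$ occurring in $\cS_k$ has been seen in a profile of $\cS_k$. Hence $N^{k+1}\ge N^k$ and $\{N^k=m,\ N^{k+1}=m'\}\in\mathcal G_{m'}$, which completes the induction. The lemma follows by conditioning on each value of $N^k$. \qed
\end{proof}

A blocked strategy has maximal normalized loss $1$, so it does not affect the next threshold. Given $\cF_k$, the variables $x_{k,1},\dots,x_{k,p}$ are therefore independent, with
$$\PP(x_{k,i}>x\mid\cF_k)=e^{-H_{k,i}(x)},\qquad H_{k,i}(x)=-\sum_{r\text{ free}}\log(1-x^{d_r})\quad(0\le x<1).$$
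If $i$ has a free strategy, $H_{k,i}(x_{k,i})$ is conditionally exponential of mean $1$. We put $h(t)=-\log(1-e^{-t})$ and define $\theta_{k,i}$ and $\xi_{k,i}$ by
\begin{equation}\label{eq-theta}
(n-1)\,h(\theta_{k,i})=H_{k,i}(x_{k,i}),\qquad\xi_{k,i}=\theta_{k,i}-\ell.
\end{equation}
Then $\PP(\theta_{k,i}\le t\mid\cF_k)=(1-e^{-t})^{n-1}$. If $i$ has no free strategy, we draw $\theta_{k,i}$ from this law independently of everything else and include it in $\cF_{k+1},\cF_{k+2},\dots$

The $\theta_{k,i}$ are thus independent and identically distributed, and those from any finite stopping time onwards are independent of the past. Each is distributed as the maximum of $n-1$ exponential variables, hence as $\sum_{m<n}e_m/m$ \citep{Renyi1953}. So $\xi=\xi_{k,i}$ is centered, its variance tends to $\pi^2/6$, and
\begin{equation}\label{eq-noise}
\EE e^{t\xi}\le e^{2t^2}\quad(|t|\le1/2),\qquad|\EE e^{\mathrm it\xi}|\le(1+t^2)^{-1/2}\quad(t\in\mathbb R).
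\end{equation}

\begin{lemma}[One round of deletion]\label{lem-step}
Suppose that $a^k$ is regular, and write $D=D_k$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $D\ge L^6$ and $L/2\le\theta_{k,i}\le(p+2)L$ for all $i$. Let $b_k$ be the number of players with no blocked strategy. Then $x_{k,i}\ge1-(p+3)L/D$ for all $i$, and
$$D_k-D_{k+1}=\sum_i\theta_{k,i}+O(\rho_k),\qquad\rho_k=\frac{L^2}{\sqrt{nD}}+\frac{L^4}D+\frac{b_k}n.$$
\item Suppose that $1.1L\le D\le L^6$ and $|\xi_{k,i}|\le R$. Then
$$x_{k,i}=1-\frac{\ell+\xi_{k,i}+O(L^{-7})}D\ge\frac1{12}.$$
\end{enumerate}
\end{lemma}

\begin{proof}[Lemma \ref{lem-step}]
For large $t$, each of $h(t)$, $-h'(t)$ and $h''(t)$ is $e^{-t}(1+O(e^{-t}))$.

(a) Write $d_r=D(1+\gamma_r)$. By (R1), $|\gamma_r|\le2L/\sqrt D$, and the sum of $\gamma_r$ over the free strategies of $i$ is $O(L\sqrt{n/D})$. There are $n-1$ free strategies if one is blocked, and $n$ otherwise. For $L/3\le t\le(p+3)L$ we have $t\gamma_r=O(1/L)$, and Taylor's formula gives
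$$H_{k,i}(e^{-t/D})=\sum_{r\text{ free}}h(t+t\gamma_r)=(n-1)h(t)\big(1+O(\rho_k)\big).$$
Here $\rho_k=O(L^{-2})$ and $(\log h)'=-1+o(1)$. By (\ref{eq-theta}) and monotonicity,
$$x_{k,i}=\exp\big(-(\theta_{k,i}+O(\rho_k))/D\big).$$
This gives the lower bound. Multiplying over $i$ and expanding the exponential gives the formula, with a further error $O(L^2/D)$.

(b) Let $x=1-(\ell+u)/D$ with $|u|\le2R$. Then $x\ge1/12$ and $z(x)=ne^{-\ell-u}=n^{o(1)}$. Moreover
$$z(x^4)\le z(x^2)=z(x)e^{-x(\ell+u)}\le n^{-1/12+o(1)}.$$
By (R3), $Z_i(x)=z(x)(1+O(L^{-7}))$ and $Z_i(x^2)\le n^{-1/24+o(1)}$. The second bound shows that $x^{d_r}\le n^{-1/50}$ for every $r$, and in particular that no degree is zero. So at most one strategy is not free, and
$$H_{k,i}(x)=ne^{-\ell-u}\big(1+O(L^{-7})\big)=(n-1)h(\ell+u)\big(1+O(L^{-7})\big).$$
We conclude again by (\ref{eq-theta}) and monotonicity. \qed
\end{proof}

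\subsection{The last two levels}

We introduce the functions
$$\varphi(\lambda)=\sum_{m\ge1}e^{-\lambda}\frac{\lambda^m}{m!}\,m^{1-p},\qquad g(u)=\EE\,\varphi(e^ue_1\cdots e_p).$$
Let $\alpha_0=0$ and $\alpha_m=m^{1-p}$ for $m\ge1$. Then $\lambda\varphi'(\lambda)$ is a Poisson average of the numbers $m(\alpha_m-\alpha_{m-1})$, which lie in $[-2,2]$. Also $\varphi(\lambda)\le\min(1,\lambda,2/\lambda)\le2\lambda^{\pm1/2}$, and $\int_0^\infty\varphi(\lambda)\,d\lambda/\lambda=\sum_m m^{-p}$. Consequently
\begin{equation}\label{eq-g}
0\le g\le1,\qquad g\text{ is $2$-Lipschitz},\qquad g(u)=O(e^{-|u|/2}),\qquad\int_{\mathbb R}g=\zeta(p).
\end{equation}
We also note that $\log\mu(D)=pD-(p-1)\log(nD)$ is convex, and increasing for $D\ge1$. For $|t|\le R$,
\begin{equation}\label{eq-mu}
\log\mu(c_0\ell+t)=u_0+pt+O(R/L),\qquad u_0=\log\mu(c_0\ell)=O(\log L).
\end{equation}

\begin{lemma}[Collapse or equilibrium]\label{lem-end}
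Suppose that $a^k$ is regular and that $1\le D=D_k<1.1L$. The following hold conditionally on $\cF_k$.
\begin{enumerate}[label=(\alph*)]
\item If $|D-c_0\ell|>R$, then with probability $1-O(L^{-2})$ either $a^{k+1}$ is not regular, or some $k'\in\{k,k+1\}$ has $|\cS_{k'}|\ge L^7/2$ and $\cS_{k'+1}=\emptyset$.
\item If $|D-c_0\ell|\le R$, then $|\cS_{k+2}|\le1$ with probability $1-O(L^{-2})$, and a PTE exists with probability $g(\log\mu(D))+O(L^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Lemma \ref{lem-end}]
Let $Q_i$ be the set of profiles of $\cS_k$ that use a free strategy of $i$ of degree one. Let $y_i$ be the least normalized loss of $i$ on $Q_i$, so that $x_{k,i}\le y_i$. In the range of (R2), $|Q_i|=q(1+O(L^{-2}))$. Lemma \ref{lem-markov} then gives, for each $s\in\cS_k$,
\begin{equation}\label{eq-survive}
\PP(s\in\cS_{k+1})\le\prod_i|Q_i|^{-1}=O(q^{-p}).
\end{equation}

\emph{Step 1: sparse boxes.} Call a box sparse if its density lies in $[L^7/n,\ c_0\ell-R]$. On this interval $\mu=O(L^{-7})$, by convexity of $\log\mu$ and its values at the two ends. Suppose that the box at some level is sparse and regular, with density below $1$ allowed. It contains between $L^7/2$ and $2nD$ profiles by (R1). By (\ref{eq-survive}), the next level is empty with conditional probability $1-O(L^{-7})$.

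This proves (a) when $D<c_0\ell-R$. For the rest of (a), it suffices to show that $a^{k+1}$ is sparse with probability $1-O(L^{-2})$.

\emph{Step 2: $(1-\delta)L<D<1.1L$.} By (R3), $Z_i(0)\le Z_i(1/L)\le n^{\delta+o(1)}$ and $Z_i(1/4)\ge n^{0.175}/2$. As $\delta\le1/8$,
$$\PP(x_{k,i}>1/4)\le\exp\big(-Z_i(1/4)+Z_i(0)+1\big)$$
is negligible. So is
$$\PP(x_{k,i}\le n^{-2\delta})\le\sum_{r:\,d_r\ge1}n^{-2\delta d_r}\le Ln^{-2\delta}Z_i(1/L).$$
Outside these events $n^{-1/2}\le D_{k+1}\le1.1L/16$, so $a^{k+1}$ is sparse.

\emph{Step 3: $c_0\ell-R\le D\le(1-\delta)L$.} Now $q\ge n^\delta$, and $Z_i(1/L)\le n^{o(1)}q$ by (R3). We claim that with probability $1-O(L^{-2})$,
\begin{equation}\label{eq-singletons}
x_{k,i}=y_i\in[L^{-2}/q,\ L/q]\quad\text{for all }i.
\end{equation}
The bounds on $y_i$ follow from $\PP(y_i>y)=(1-y)^{|Q_i|}$. The probability that a strategy of degree at least two has all its normalized losses below $L/q$ is at most
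$$\sum_{r:\,d_r\ge2}(L/q)^{d_r}\le(L^2/q)^2Z_i(1/L)\le n^{-\delta+o(1)}.$$
This proves the claim. If $D>c_0\ell+R$, then (\ref{eq-singletons}) and (\ref{eq-mu}) give $D_{k+1}\le1$ and $nD_{k+1}\ge L^{-2p}\mu(D)\ge L^7$. So $a^{k+1}$ is sparse, and (a) is proved.

\emph{Step 4: $|D-c_0\ell|\le R$.} Here $q=n^{1/p+o(1)}$. Remove the sets $Q_i$ and the pivots from $\cS_k$, and call the remainder $T$. Only $O(q)$ profiles are removed, so $|T|=nD(1+O(L^{-2}))$. By (\ref{eq-survive}), the probability that any removed profile survives is $O(q^{1-p})$. With (\ref{eq-singletons}), this shows that with probability $1-O(L^{-2})$ the set $\cS_{k+1}$ equals
$$T^*=\{s\in T:\ v_i(s)/a_i^k\le y_i\text{ for all }i\}.$$

By (R1), at most $n^{1+o(1)}$ pairs of profiles in $T$ have a strategy in common. A given pair has all its normalized losses below $L/q$ with probability $n^{-2+o(1)}$. So, with probability $1-O(L^{-2})$, no two profiles of $T^*$ have a strategy in common.

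When both of these events hold, each player's maximin at level $k+1$ is her best payoff in $T^*$. Then $|\cS_{k+2}|\le1$, and a PTE exists if and only if one profile of $T^*$ is best in $T^*$ for all players.

We compute the probability of this last event. The losses on $T$ are independent of the $y_i$. Given the $y_i$, the size of $T^*$ is binomial with parameters $(|T|,\prod_iy_i)$. Given also $T^*$, of size $m\ge1$, the players' best profiles are independent and uniform in $T^*$, so they coincide with probability $m^{1-p}$.

Write $y_i=1-\exp(-e_i/|Q_i|)$. When all $y_i\le L/q$, which fails with negligible probability,
$$|T|\prod_iy_i=\mu(D)\,e_1\cdots e_p\,\big(1+O(L^{-2})\big).$$
The binomial law is then within $|T|\prod_iy_i^2\le n^{-1+o(1)}$ of the Poisson law of the same mean, in total variation \citep{LeCam1960}. Since $|\lambda\varphi'(\lambda)|\le2$, averaging over the $e_i$ gives $g(\log\mu(D))+O(L^{-2})$. \qed
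\end{proof}

\subsection{Arrival at the last levels}

It remains to find the law of the first density below $1.1L$, at a resolution much finer than the steps of the process. We define the stopping times
$$\tau=\min\{k:D_k\le L^6\},\qquad\sigma=\min\{k:D_k<1.1L\},$$
both capped at $n^p$, and we set $X=D_\sigma-c_0\ell$. Let $J=\lfloor2L^5\rfloor$. For $0\le l\le j\le J$, let
$$W_{j,l}=\sum_{m=1}^lw_m\sum_{i=1}^p\xi_{\tau+j-m,i},\qquad w_m=\beta_{m-1}\Big(1-\frac1{c_m}\Big)^{p-1}\in[2^{1-p}\beta,\ 1].$$

\begin{definition}[Typical run]
The event $\cE$ holds if:
\begin{itemize}
\item all boxes are regular;
\item $L/2\le\theta_{k,i}\le(p+2)L$ for all $k\le n^p$ and all $i$;
\item $|\xi_{k,i}|\le R$ for $\tau\le k<\tau+J$ and all $i$;
\item $|W_{j,l}|\le R\sqrt l$ for $1\le l\le j\le J$.
\end{itemize}
\end{definition}

\begin{lemma}[Typical runs]\label{lem-typical}
The complement of $\cE$ has negligible probability. On $\cE$ we have $D_k-D_{k+1}\ge L/2$ for $k<\tau$, and
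$$\tau\le2M/L,\quad L^6/2\le D_\tau\le L^6,\quad\tau<\sigma\le\tau+J,\quad1\le D_\sigma<1.1L.$$
\end{lemma}

\begin{proof}[Lemma \ref{lem-typical}]
The first condition is covered by Lemma \ref{lem-regular}. The second fails for a given $(k,i)$ with probability at most $n^{-p-1}+e^{-\sqrt n/2}$. The last two consist of $L^{O(1)}$ inequalities. Each fails with probability $O(e^{-R/2})$, by (\ref{eq-noise}) and Markov's inequality for $\exp(\pm\xi_{k,i}/2)$ or $\exp(\pm W_{j,l}/(2\sqrt l))$.

On $\cE$, Lemma \ref{lem-step}(a) shows that each round before $\tau$ lowers the density by at least $L/2$ and at most $O(L)$. Lemma \ref{lem-step}(b) shows that each round $k$ with $\tau\le k<\min(\sigma,\tau+J)$ lowers it by at least $0.9L$, and divides it by at most $12^p$. The stated bounds follow. \qed
\end{proof}

The next lemma compares $X$ with the linear expressions
$$Y_j=\beta_j(D_\tau-\ell c_j)-W_{j,j}.$$

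\begin{lemma}[Linearization along the critical orbit]\label{lem-linear}
Assume $\cE$ and let $1\le j\le J$. Suppose that either (i) $|Y_j|\le2R$, or (ii) $\sigma=\tau+j$ and $|X|\le2R$. Then
$$\sigma=\tau+j,\qquad|X-Y_j|=O(R^2L^{-1}\log L),\qquad|D_\tau-\ell c_j|=O(R\sqrt j).$$
\end{lemma}

\begin{proof}[Lemma \ref{lem-linear}]
Put $\Delta_l=D_{\tau+j-l}-\ell c_l$ for $0\le l\le j$, and let
$$\Psi(c,t)=c\prod_{i=1}^p\Big(1-\frac{1+t_i}c\Big).$$
If $l\ge1$ and $k=\tau+j-l$ satisfies $D_k\ge1.1L$, then Lemma \ref{lem-step}(b) reads
\begin{equation}\label{eq-psi}
D_{k+1}=\ell\,\Psi(D_k/\ell,t),\qquad t_i=\big(\xi_{k,i}+O(L^{-7})\big)/\ell.
\end{equation}
We have $\Psi(c,0)=F(c)$ and $\Psi_{t_i}(c,0)=-(1-1/c)^{p-1}$. Expanding the product in powers of $1/c$ shows that, for $c\ge1$ and $|t_i|\le1$,
$$\Psi_{t_i}=O(1),\quad\Psi_{cc}=O(c^{-3}),\quad\Psi_{ct_i}=O(c^{-2}),\quad\Psi_{t_it_{i'}}=O(c^{-1}).$$
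Suppose in addition that $|\Delta_l|\le KR\sqrt l$, for a constant $K$. Then $D_k/\ell\ge c_l/2\ge1$ by (\ref{eq-orbit}). Taylor's formula at $(c_l,0)$, multiplied by $\beta_{l-1}$, gives
\begin{equation}\label{eq-linear}
\beta_{l-1}\Delta_{l-1}-W_{j,l-1}=\beta_l\Delta_l-W_{j,l}+O_K\Big(\frac{R^2}{Ll}+L^{-7}\Big).
\end{equation}
Over $l\le J$, these error bounds add up to $O_K(R^2L^{-1}\log L)$, which is less than $1$.

In case (i), we go down from $l=j$, where $\beta_j\Delta_j-W_{j,j}=Y_j$. Suppose that (\ref{eq-linear}) has been established at all indices above $l$, with $l\ge1$. Then $|\beta_l\Delta_l-W_{j,l}|\le2R+1$, so $|\Delta_l|\le4R\sqrt l/\beta$. Since $c_l\ge l+1$, this also gives $D_{\tau+j-l}\ge1.1L$. Hence (\ref{eq-linear}) holds at $l$. At the end, $D_{\tau+j}=c_0\ell+O(R)<1.1L$. So $\sigma=\tau+j$ and $\Delta_0=X$.

In case (ii), we go up from $l=0$, where $\Delta_0=X$. Suppose that (\ref{eq-linear}) has been established at all positive indices below $l$. As before, $|\Delta_{l-1}|\le4R\sqrt l/\beta$. Since $k=\tau+j-l<\sigma$, equation (\ref{eq-psi}) applies, and it gives
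$$\ell\,\big(F(D_k/\ell)-F(c_l)\big)=\Delta_{l-1}+O(R).$$
Both arguments of $F$ lie in $[1.05,\infty)$, where $F'$ is bounded away from zero. So $|\Delta_l|\le KR\sqrt l$, with $K$ depending only on $p$, and (\ref{eq-linear}) holds at $l$.

In both cases, summing (\ref{eq-linear}) gives the bound on $X-Y_j$, and the bound on $\Delta_j=D_\tau-\ell c_j$ was obtained along the way. \qed
\end{proof}

The noise collected between $\tau$ and $\sigma$ has order $L^{5/2}$, whereas a step has order $L$. This makes $X$ locally uniform, whatever happened before $\tau$.

\begin{lemma}[Local law of the arrival density]\label{lem-local}
Let $\omega=p\beta\ell$. Let $\chi:\mathbb R\to[0,1]$ be $O(1)$-Lipschitz and vanish outside $[-2R,2R]$. Uniformly over $A\in\cF_\tau$,
$$\EE[\mathbf 1_A\,\chi(X)]=\frac{\PP(A)}\omega\int\chi+O\Big(\frac{(\log L)^7}{L^2}\Big).$$
\end{lemma}

\begin{proof}[Lemma \ref{lem-local}]
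By Lemma \ref{lem-typical}, we may assume that $L^6/2\le D_\tau\le L^6$ on $A$. Let $j_0$ be the least $j$ with $\ell c_j\ge D_\tau$, and let $I=\{j:|j-j_0|\le\sqrt{j_0}\}$. By (\ref{eq-orbit}), $j_0$ has order $L^5$ and $I\subset[1,J]$.

We first prove that, for every measurable $\psi:\mathbb R\to[0,1]$ vanishing outside $[-3R,3R]$,
\begin{equation}\label{eq-local}
\sum_{j\in I}\EE[\psi(Y_j)\mid\cF_\tau]=\frac1\omega\int\psi+O(L^{-2})\qquad\text{on }A.
\end{equation}
The variable $W_{j,j}$ is independent of $\cF_\tau$. Let $f_j$ be its density and $\hat f_j$ its characteristic function. With $w=2^{1-p}\beta$, (\ref{eq-noise}) gives
$$|\hat f_j(t)|\le(1+w^2t^2)^{-j},\qquad|\hat f_{j+1}(t)-\hat f_j(t)|=O(t^2)\,|\hat f_j(t)|.$$
The second bound holds because, in distribution, $W_{j+1,j+1}$ is $W_{j,j}$ plus an independent centered variable of bounded variance. By Fourier inversion,
$$\|f_j'\|_\infty=O(j^{-1}),\qquad\|f_{j+1}-f_j\|_\infty=O(j^{-3/2}).$$

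Let $\nu=\beta(D_\tau-\ell c_{j_0})\in[-\omega,0]$. For $j\in I$, (\ref{eq-orbit}) gives
$$\beta_j(D_\tau-\ell c_j)=\nu-(j-j_0)\omega+O(L/\sqrt{j_0}).$$
So the conditional density of $Y_j$ at $t$ is $f_{j_0}(\nu-(j-j_0)\omega-t)+O(1/j_0)$. The left side of (\ref{eq-local}) therefore equals
$$\sum_{|m|\le\sqrt{j_0}}\int\psi(t)f_{j_0}(\nu-m\omega-t)\,dt+O(R/\sqrt{j_0}).$$

We may extend this sum to all $m\in\mathbb Z$. Indeed, the intervals $\nu-m\omega+[-3R,3R]$ are disjoint, and for $|m|>\sqrt{j_0}$ they avoid $[-R\sqrt{j_0},R\sqrt{j_0}]$. The mass of $f_{j_0}$ outside the latter interval is negligible, as in Lemma \ref{lem-typical}.

The periodic function $u\mapsto\sum_mf_{j_0}(u-m\omega)$ has Fourier coefficients $\hat f_{j_0}(-2\pi m/\omega)/\omega$, and
$$\sum_{m\ne0}|\hat f_{j_0}(2\pi m/\omega)|\le\sum_{m\ne0}\frac{\omega^2}{4\pi^2w^2m^2j_0}=O(L^{-3}).$$
This function thus equals $(1+O(L^{-3}))/\omega$ almost everywhere, which proves (\ref{eq-local}).

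We now return to $X$, on the event $\cE$. At most one $j$ satisfies hypothesis (i) or (ii) of Lemma \ref{lem-linear}, namely $j=\sigma-\tau$. If none does, then $\chi(X)$ and all $\chi(Y_j)$ vanish. If one does, then $|Y_j|\le3R$ and
$$|j-j_0|\le|c_j-c_{j_0}|=O(R\sqrt J/L)=o(\sqrt{j_0}),$$
so that $j\in I$. In either case,
$$\Big|\chi(X)-\sum_{j\in I}\chi(Y_j)\Big|\le O\Big(\frac{R^2\log L}L\Big)\sum_{j\in I}\mathbf 1_{\{|Y_j|\le3R\}}.$$
Outside $\cE$ the left side is at most $J$, which contributes a negligible amount to the expectation. We apply (\ref{eq-local}) to $\chi$ and to the indicator of $[-3R,3R]$. The total error is $O(R^3L^{-2}\log L)$, as claimed. \qed
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Theorem \ref{thm-existence}]
We prove the stronger statement that, uniformly over $A\in\cF_\tau$,
\begin{equation}\label{eq-joint}
\PP(A\cap\{\cS\ne\emptyset\})=\PP(A)\,\frac{C_p}L+O\Big(\frac{(\log L)^7}{L^2}\Big).
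\end{equation}
Let $\chi_0(t)=\min(1,\max(0,2-|t|/R))$ and $\chi(t)=\chi_0(t)\,g(u_0+pt)$. For $|t|>R$ we have $g(u_0+pt)=O(e^{-|t|/2})$, by (\ref{eq-g}) and (\ref{eq-mu}). Hence $\int\chi=\zeta(p)/p+O(L^{-2})$.

The hypotheses of Lemma \ref{lem-end} at $k=\sigma$ form an $\cF_\sigma$-measurable event, which contains $\cE$. We apply that lemma on each event $\{\sigma=k\}$, and we discard the possibility of an irregular box by Lemma \ref{lem-regular}. With (\ref{eq-mu}) and the Lipschitz property of $g$, this gives
$$\PP(A\cap\{\cS\ne\emptyset\})=\EE[\mathbf 1_A\,\chi(X)]+O(R/L)\,\EE\chi_0(X)+O(L^{-2}).$$
By Lemma \ref{lem-local}, $\EE\chi_0(X)=O(R/L)$ and
$$\EE[\mathbf 1_A\,\chi(X)]=\PP(A)\,\frac{\zeta(p)}{p^2\beta\ell}+O\Big(\frac{(\log L)^7}{L^2}\Big).$$
Since $C_p=\zeta(p)/(p^2\beta)$ and $1/\ell=1/L+O(L^{-2})$, we obtain (\ref{eq-joint}). The theorem is the case where $A$ is the sure event. \qed
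\end{proof}

\begin{proof}[Theorem \ref{thm-level}]
On $\cE$, the set $\cS_\sigma$ has more than one element by (R1). So Lemmas \ref{lem-end} and \ref{lem-typical} give
\begin{equation}\label{eq-kappa}
\PP(\tau\le\kappa\le\tau+J+2)=1-O(L^{-2}).
\end{equation}
As $J=o(s_n)$, we may work with $\tau$.

We first bound $B=\sum_{k<\tau}b_k$, with $b_k$ as in Lemma \ref{lem-step}(a). Let $A_k$ be the event that $a^k$ is regular, that $D_k\ge\sqrt M$, and that for some $i\ne i'$ the level-$(k+1)$ pivot $s$ of $i$ satisfies
$$v_{i'}(s)/a_{i'}^k>1-(p+3)L/\sqrt M.$$
Condition on $\cF_k$, and suppose that the first two requirements hold. The profile $s$ depends only on the losses of $i$. It uses a free strategy, and by symmetry it is uniform among the profiles of $\cS_k$ using that strategy, of which there are at least $D_k/2$. So it is the level-$k$ pivot of $i'$ with probability at most $2/\sqrt M$. Otherwise its normalized loss for $i'$ is uniform. Thus $\PP(A_k)=O(L/\sqrt M)$.

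Now assume $\cE$, and let $D_k\ge\sqrt M$. If $b_{k+1}>0$, then some player's new pivot was deleted by another player, and $A_k$ holds by Lemma \ref{lem-step}(a). Only $O(\sqrt M)$ levels $k<\tau$ have $D_k<\sqrt M$, and $\tau\le2M/L$. Hence $\EE[\mathbf 1_{\cE}B]=O(\sqrt M)$.

On $\cE$ we also have $D_{\tau-m}\ge mL/2$ for $1\le m\le\tau$. Therefore
$$\sum_{k<\tau}\rho_k=O\big(L\sqrt{M/n}+L^4+B/n\big).$$
Let $U_m=\sum_{k<m}\sum_i\theta_{k,i}$. Summing Lemma \ref{lem-step}(a) over $k<\tau$ shows that
$$\frac{U_\tau-M}{\sqrt{M/L}}\longrightarrow0\quad\text{in probability}.$$

Fix $t\in\mathbb R$ and let $m=\lfloor k_n+ts_n\rfloor$. Since $U$ is strictly increasing, $\tau\le m$ if and only if $U_\tau\le U_m$. The sum $U_m$ has mean $M+tp\ell s_n+O(L)$, and its standard deviation is asymptotic to $\pi\sqrt{M/(6L)}\sim p\ell s_n$. Its terms have bounded third absolute central moments, by (\ref{eq-noise}). Lyapunov's central limit theorem gives $\PP(\tau\le m)\to\Phi(t)$, where $\Phi$ is the standard normal distribution function. With (\ref{eq-kappa}), this proves the unconditional statement.

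Finally, (\ref{eq-joint}) with $A=\{\tau\le m\}$ gives $\PP(\tau\le m\mid\cS\ne\emptyset)\to\Phi(t)$. The exceptional event in (\ref{eq-kappa}) has conditional probability $O(1/L)$, so the conditional statement follows too. \qed
\end{proof}

\begin{proof}[Corollary \ref{cor-kripke}]
We have $\PP(|X|\le R)\le\EE\chi_0(X)=O(R/L)$. By Lemma \ref{lem-end}(a), with probability tending to one there is a last nonempty set $\cS_k$, and it has at least $L^7/2$ elements. Its index is $\kappa-1$, which is given by Theorem \ref{thm-level}. \qed
\end{proof}

\section{Conclusion and summary}
\label{sec-conclusion}

We described the levels of logical omniscience in large games with a fixed number of players, strategy sets of equal size $n$, and independent, identically distributed continuous payoffs.

\begin{itemize}
\item The PTE exists with probability asymptotic to $C_p/\log n$. For two players, this makes it rarer than a pure Nash equilibrium, but far more common than dominance solvability.
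\item The agents need about $n^{p-1}/(p\log n)$ levels, with the same Gaussian fluctuations whether or not an equilibrium exists.
\item The answer is revealed late. By (\ref{eq-joint}), no event of probability bounded away from zero that is observed by level $\tau$ changes the probability of existence to first order. By then, with high probability, only $O((\log n)^5)$ levels remain.
\end{itemize}

These results do not settle the impossibility triangle of \citet{Fourny2018}, which concerns full logical omniscience. They measure how often its proposed weakening can be satisfied. Our proofs use both the independence of the players' payoffs and the equal sizes of their strategy sets. With identical payoffs a PTE always exists, since the common best profile is never deleted. It would be interesting to know how much correlation keeps the probability of existence away from zero.

\end{document}
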